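# Beyond the Union Bound: Data-Dependent Sparse Johnson–Lindenstrauss Transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The sparse Johnson–Lindenstrauss transform of Kane and Nelson has $m=O(\varepsilon^{-2}\log(1/\delta))$ rows and $s=O(\varepsilon m)$ non-zeros per column. It keeps the squared norm of any one vector within a factor $1\pm\varepsilon$ with probability $1-\delta$, so a union bound covers $1/\delta$ vectors. We show that with the same parameters, and the same guarantee for each single vector, a distribution tailored to the data can preserve any $ms/\delta$ prescribed vectors with probability one. For the norms of $N$ given vectors, this replaces $\log N$ by $\log(2+\varepsilon^3N)$ in both the dimension and the sparsity.

When $s\le m$ and both $s/(\varepsilon m)$ and $\varepsilon^2m$ tend to infinity, any $ms\cdot\exp((1/4-o(1))\varepsilon^2m)$ vectors can be preserved. We prove that this count is optimal up to the $o(1)$ term and a factor $\ln(em/s)$. Our results are existence statements, and the matrices have arbitrary real entries.

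**Keywords and phrases** dimensionality reduction, sparse Johnson–Lindenstrauss transform, discrepancy

## 1 Introduction

Algorithms on high-dimensional data often begin by multiplying each input by a short, wide matrix. The number of rows determines the cost of everything that follows, and the number of non-zeros per column determines the cost of the multiplication. The basic result on the number of rows is due to Johnson and Lindenstrauss (JL) [17]. Fix $0<\varepsilon<1$, and say that a matrix $\Pi$ *preserves* $x$ if
$$\big|\,\|\Pi x\|^2-\|x\|^2\big|\le\varepsilon\|x\|^2 .$$

▶ **Lemma 1** (JL lemma). *Any $N\ge2$ vectors in $\mathbb R^d$ are simultaneously preserved by some matrix with $O(\varepsilon^{-2}\log N)$ rows.*

The distances among $n$ points are handled by taking the $\binom n2$ differences as the vectors.

Call a matrix *$s$-sparse* if each column has at most $s$ non-zeros. For $0<\delta<1/2$, Kane and Nelson [19] constructed a random $s$-sparse matrix with $m\simeq\varepsilon^{-2}\log(1/\delta)$ rows and $s\simeq\varepsilon m$ such that
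$$\mathbb P(\Pi\text{ does not preserve }x)<\delta\qquad\text{for every }x\in\mathbb R^d.\tag{1}$$
Cohen, Jayram and Nelson gave two short proofs of this theorem [9, Theorem 5]. Cohen [8] traded additional rows for sparsity. Skórski [27] obtained $m=(4+o(1))\varepsilon^{-2}\ln(2/\delta)$ when $s/(\varepsilon m)\to\infty$, which matches the lower bound of Burr, Gao and Knoll [6]. Heidary [13] recently extended the Kane–Nelson theorem to subspaces.

For distances among $n$ points in dimension $O(\varepsilon^{-2}\log n)$, the Kane–Nelson sparsity is within $O(\log(1/\varepsilon))$ of optimal [25]. Høgsgaard et al. [15] reduced it when $d$ is much smaller than $n$, keeping that dimension.

A matrix chosen after seeing the data can have fewer rows. Jain [16] proved that $O(\varepsilon^{-2}\log(2+\varepsilon^2n))$ rows suffice for the distances among $n$ points, matching the lower bounds of [22, 1]. For $N$ vectors his argument gives $O(\varepsilon^{-2}\log(2+\varepsilon^4N))$ rows. It composes dense maps, and it provides neither sparsity nor property (1).

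**Our Main Contribution.** For each $\eta\in(0,1)$ there is a constant $C$ with the following property (Theorem 5). Suppose
$$m\ge(4+\eta)\,\varepsilon^{-2}\ln(C/\delta)\qquad\text{and}\qquad C\varepsilon m\le s\le m.\tag{2}$$
Then for any set $X$ of at most $ms/\delta$ vectors, some distribution on $s$-sparse matrices with $m$ rows satisfies (1) and *always* preserves all of $X$. Taking $X=\emptyset$ gives back the parameters of [19, 9]. There are three consequences.

* **Fewer rows and fewer non-zeros.** Any $N$ vectors are preserved with $m=O(\varepsilon^{-2}\log(2+\varepsilon^3N))$ and $s=O(\varepsilon^{-1}\log(2+\varepsilon^3N))$. This saves an unbounded factor over the union bound when $N=\varepsilon^{-3+o(1)}$ and $\varepsilon\to0$.

* **The optimal leading constant.** Theorem 10 shows that for small $\varepsilon$ the constant $4$ cannot be lowered, and that the factor $ms$ is optimal up to $\ln(em/s)$ and the slack in the exponent. For example, let $s=\varepsilon^{-c}$ and $N=\varepsilon^{-a}$, with fixed $1<c\le2$ and $a>2+c$. As $\varepsilon\to0$, the optimal worst-case dimension is
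$$(4+o(1))\,(a-2-c)\,\varepsilon^{-2}\ln(1/\varepsilon).$$
The union bound has $a$ in place of $a-2-c$.

* **A tradeoff for distances.** For the distances among $n$ points, the condition $m\gtrsim\varepsilon^{-2}\log(n/s)$ is both necessary and sufficient, up to constants. This holds when $C\varepsilon m\le s\le m$ and $\varepsilon^{-2}\le m\le n/C$ for a large absolute constant $C$ (Section 4.3). The dimension bounds of Kane–Nelson and of Jain are the two ends of this tradeoff.

We make no claim about the time needed to find $\Pi$. We also do not close the $\log(1/\varepsilon)$ gap mentioned above, which concerns $s=o(\varepsilon m)$.

## 2 Preliminaries

The symbols $\lesssim$ and $\simeq$ hide absolute constants, and $\simeq_\eta$ hides constants depending on $\eta$. We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. For a function $F$, $\|F\|_\mu$ is its $L_2(\mu)$ norm. The restriction of a vector $y$ to a set $S$ of coordinates is $y_S$.

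A *$w$-system* is a finite list of matrices, each with $d$ columns and at most $w$ rows, no two of which are non-zero in the same column. Its *size* is the total number of rows, and its *form* is $Q(x)=\sum_A\|Ax\|^2$. Stacking its members gives a $w$-sparse matrix.

A *contraction* is a matrix $O\in\mathbb R^{b\times a}$ with $\|O\|\le1$. Its *defect* is $r=\operatorname{rank}(I-O^TO)$. We fix an $r\times a$ matrix $\widehat O$ with $\widehat O^T\widehat O=I-O^TO$, so that
$$\|Oz\|^2+\|\widehat Oz\|^2=\|z\|^2.\tag{3}$$
Let $F$ be the range of $I-O^TO$, and let $F'=(OF^\perp)^\perp$. Then $O$ maps $F^\perp$ isometrically onto $F'^\perp$, and it maps $F$ into $F'$ with norm less than $1$. Call $\Delta$ a *free direction* at $O$ if it vanishes on $F^\perp$ and maps $F$ into $F'$. In that case $O+t\Delta$ is a contraction for all small $|t|$. The free directions form a space of dimension $r(b-a+r)$.

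The upper bound uses the following comparison of sampling with and without replacement.

▶ **Lemma 2** ([14]). *If $S$ is a uniformly random $b$-subset of $[n]$ and $t_1,\dots,t_n\in\mathbb R$, then $\mathbb E\exp(\sum_{i\in S}t_i)\le(\frac1n\sum_ie^{t_i})^b$.*

The lower bounds use the next two results. The first combines the VC-dimension bound of [12] with the sampling theorem of [5].

▶ **Lemma 3.** *Let a family of sets be indexed by $k$ real parameters, with membership given by a fixed Boolean combination of $O(1)$ polynomial inequalities of degree $O(1)$. For any probability measure, $O(p^{-1}(k\ln(2/p)+\ln(2/\rho)))$ independent samples meet every member of measure at least $p$, except with probability $\rho$.*

▶ **Theorem 4** (Brascamp–Lieb inequality in geometric form [2]). *Let $u_i$ be unit vectors in a Euclidean space, and let $c_i>0$ satisfy $\sum_ic_iu_iu_i^T=I$. For a standard Gaussian vector $g$ and measurable $f_i\ge0$,*
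$$\mathbb E\prod_if_i(\langle g,u_i\rangle)^{c_i}\le\prod_i\big(\mathbb Ef_i(\langle g,u_i\rangle)\big)^{c_i}.$$

## 3 Proof Overview

**Upper bound.** We first replace the identity matrix by a $w$-system, with $w\simeq_\eta s$, whose size is independent of $d$. We then build $\Pi$ in steps. A step splits the rows at random into blocks of size $b\simeq_\eta s$, and adds $O_gA_g$ to the $g$th block. Here $A_g$ is a member of the system and $O_g$ is a contraction. By (3), the unused part of $A_g$ is $\widehat O_gA_g$, and we keep it for a later pass.

Since the blocks are disjoint, the error on each vector changes *linearly* with the entries of the $O_g$. There are about $ms$ such entries. A potential function shows that only about a $\delta$ fraction of the vectors can be at their error limit, and each of those costs one linear constraint. With far fewer than $ms$ constraints, the $O_g$ have small defect. Hence $O_\eta(1)$ passes suffice, which keeps the columns sparse.

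Several ingredients come from earlier work. Holding tight constraints fixed is the method of Lovett and Meka [24], which Jain [16] applied to dense JL matrices. Counting free directions to bound a rank goes back to Barvinok [4] and Pataki [26]. Our potential argument is modeled on Levy, Ramadas and Rothvoss [23], and its trace comparison on Bansal and Garg [3]. We avoid top eigenvectors as Larsen does [20], and we use the method of Gaussian mixtures [11].

**Lower bounds.** An $s$-sparse matrix with $O(m)$ columns has $O(ms)$ free entries. We estimate the probability that one matrix fails on random vectors, following [18, 6], and then make the estimate uniform over sparse matrices. For distances we adapt the instance of Larsen and Nelson [21], which consists of a basis and Gaussian vectors.

## 4 Our bounds

### 4.1 The upper bound: via contractions on disjoint blocks

▶ **Theorem 5.** *For every $0<\eta<1$ there is $C>1$ such that the following holds. Let $0<\varepsilon,\delta<1$, let $m,s$ be integers satisfying (2), and let $X\subset\mathbb R^d$ have at most $ms/\delta$ elements. Then there is a distribution on $s$-sparse $m\times d$ matrices, depending on $X$, that satisfies (1) and preserves every $x\in X$ with probability one.*

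The proof uses three lemmas.

#### Removing the dependence on $d$

▶ **Lemma 6.** *Let $X$ be a finite set of unit vectors and $\mu$ a finitely supported probability measure on unit vectors. Let $w,K$ be positive integers with $K\ge\max\{w^2,|X|\}$. There is a $w$-system of size $O(K/w)$ whose form satisfies*
$$Q(e_i)=1\ \ (i\in[d]),\qquad|Q(x)-1|\le1/w\ \ (x\in X),\qquad\|Q-1\|_\mu\lesssim\sqrt{w/K}.$$

**Proof.** Take a CountSketch [7] with $J_0=4Kw^2$ rows: each column independently has one random sign in a random row. Its rows form a $1$-system with $Q(e_i)=1$, and $\mathbb E(Q(x)-1)^2\le2/J_0$ for unit $x$. Fix an outcome with
$$\sum_{x\in X}(Q(x)-1)^2+K\|Q-1\|_\mu^2\le w^{-2}.$$
We now merge members without changing $Q$ on $X$ or on the $e_i$.

*One round.* Suppose $J$ members take part. After adding zero rows and possibly a zero matrix, $J$ is even and each member has $a$ rows. Averaging over perfect matchings gives a pairing $(A_j,B_j)$ with
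$$\int\sum_j\|A_jx\|^2\|B_jx\|^2\,d\mu\le\|Q\|_\mu^2/J.$$
For a tuple $O=(O_j)$ of $a\times a$ matrices, put $F_O(x)=2\sum_j\langle A_jx,O_jB_jx\rangle$. The positive semidefinite quadratic form $O\mapsto\|F_O\|_\mu^2$ has trace at most $4\|Q\|_\mu^2/J$.

Require $O$ to be orthogonal to the top $K$ eigenvectors of this form (all of them, if there are fewer), and require $F_O=0$ on $X$. These are at most $2K$ linear conditions. Take an extreme point of the compact convex set of tuples of contractions satisfying them. No non-zero tuple of free directions satisfies the conditions, so the defects obey $\sum_jr_j^2\le2K$. Since $\sum_j\|O_j\|_F^2\le Ja/2$, we also have
$$\|F_O\|_\mu\le\sqrt{2a/K}\,\|Q\|_\mu.\tag{4}$$

Replace each pair by $A_j+O_jB_j$ stacked on $\widehat O_jB_j$, a matrix with $a+r_j$ rows. By (3), the form becomes $Q+F_O$. Also $F_O(e_i)=0$, because $A_j$ and $B_j$ use disjoint columns.

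*One phase.* Start with $J$ members of at most $k\le w$ rows, and perform $32$ rounds, with $a=ik$ in round $i$. After each round, the merged matrices with $r_j>k$ sit out the rest of the phase. At most $2K/k^2$ of them arise per round. The phase ends with at most $2^{-32}J+65K/k^2$ members, each with at most $64k$ rows.

Run phases with $k=1,64,\dots,64^{T-1}$, where $64^T\le w<64^{T+1}$. Let $J_t$ be the number of members after $t$ phases, and put $\kappa_t=J_t64^{2t}/K$. Then
$$\kappa_{t+1}\le2^{-20}\kappa_t+65\cdot2^{12},\qquad\kappa_0=4w^2\le2^{12T+14}.$$
Thus $\kappa_T=O(1)$, and the final size is at most $J_T64^T=O(K/w)$.

The factors $\sqrt{2a/K}$ in (4) sum to $O(\sqrt{w/K})=O(1)$ over all rounds. Hence $\|Q\|_\mu$ stays bounded, and the total change in $Q$ has norm $O(\sqrt{w/K})$. ◀

#### Choosing the contractions

Fix $0<\gamma\le1/100$ and put $\beta=1+5\gamma$. Consider tuples $O=(O_1,\dots,O_q)$ in which each $O_g$ has $b$ rows and at most $\gamma b$ columns. Call a function $\Phi$ *admissible* if $\Phi=\int f\,d\pi$ for a finite positive measure $\pi$ on functions of the form
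$$f(O)=\exp\sum_{g=1}^q\Big(\langle a_g,O_gz_g\rangle-\frac{\beta}{2b}\|a_g\|^2\|O_gz_g\|^2\Big),\qquad\|a_g\|\le\gamma b,\quad\|z_g\|\le1.\tag{5}$$
Non-negative constants are admissible.

▶ **Lemma 7.** *Let $\Phi$ be admissible. Let finitely many linear functionals $\ell_j$ and closed intervals $I_j\ni0$ be given. There is a tuple $O$ of contractions with $\Phi(O)\le\Phi(0)$ and $\ell_j(O)\in I_j$ for all $j$, whose defects sum to at most $t/(\gamma b)$. Here $t$ is the number of $j$ for which $\ell_j(O)$ is an endpoint of $I_j$.*

**Proof.** For $\rho>0$, let $O$ minimize $\Phi(O)-\rho\sum_g\|O_g\|_F^2$ over the tuples of contractions satisfying the interval constraints. Let $r$ be its total defect. The space $W$ of tuples of free directions at $O$ has dimension at least $(1-\gamma)br$.

Let $F_g$ be the range of $I-O_g^TO_g$, and let $\tilde z_g$ be the projection of $z_g$ onto $F_g$. The second derivative of the objective along $\Delta\in W$ is $H_+(\Delta)-H_-(\Delta)$, where
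$$H_+(\Delta)=\int f(O)\Big(\sum_g\langle a_g',\Delta_g\tilde z_g\rangle\Big)^2d\pi,\qquad H_-(\Delta)=\sum_g\operatorname{tr}(\Delta_gB_g\Delta_g^T),$$
$$a_g'=a_g-\frac\beta b\|a_g\|^2O_gz_g,\qquad B_g=2\rho I+\frac\beta b\int f(O)\|a_g\|^2\tilde z_g\tilde z_g^T\,d\pi.$$
We regard $B_g$ as a positive definite operator on $F_g$.

Substitute $\Delta_g=\Theta_gB_g^{-1/2}$, so that $H_-=\sum_g\|\Theta_g\|_F^2$. Since $\|a_g'\|\le(1+\beta\gamma)\|a_g\|$, the trace of $H_+$ in these coordinates is at most
$$\sum_g\int f(O)\|a_g'\|^2\,\tilde z_g^TB_g^{-1}\tilde z_g\,d\pi\le\frac{(1+\beta\gamma)^2}{\beta}\,br\le(1-2\gamma)br.$$

Consider the subspace of $W$ on which the $t$ tight functionals vanish. Small moves along it are feasible in both directions, so minimality gives $H_+\ge H_-$ there. As $H_+$ is positive semidefinite, its trace is at least the dimension of this subspace, and hence at least $(1-\gamma)br-t$. Therefore $\gamma br\le t$.

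Comparison with the zero tuple gives $\Phi(O)\le\Phi(0)+\rho qb$. Let $\rho\to0$ along a sequence on which the minimizers converge and the set of tight constraints is constant. In the limit the defects cannot increase, and tight constraints stay tight. ◀

#### The mass in a random block

Put $\theta=\gamma^2b/4$ and $\nu=\theta/(4\beta)$. Let $S$ be a uniformly random $b$-subset of $[qb]$. Let $\zeta$ have independent $\mathcal N(0,\theta)$ coordinates on $S$ and zeros elsewhere. For $y\in\mathbb R^{qb}$ and $v\in[0,1/b]^{qb}$, put $u=\sum_iv_i$ and define
$$\Gamma(y,v)=\mathbb E_{S,\zeta}\Big[\mathbf 1_{\|\zeta\|\le\gamma b}\exp\Big(\langle\zeta,y\rangle-\frac\beta2\sum_i\zeta_i^2v_i\Big)\Big],\qquad\operatorname{ex}(S)=\max\Big\{0,\ \|y_S\|^2-\frac{\beta^3u}q\Big\}.$$

▶ **Lemma 8.** *If $\|y\|^2\le2$, then $\mathbb E_S\exp(\nu\operatorname{ex}(S))\le2+\Gamma(y,v)$.*

**Proof.** Fix $S$, and write $v(S)=\sum_{i\in S}v_i$. Without the indicator, the expectation over $\zeta$ is
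$$\prod_{i\in S}(1+\beta\theta v_i)^{-1/2}\exp\frac{\theta y_i^2}{2(1+\beta\theta v_i)}\ \ge\ \exp\Big(2\nu\|y_S\|^2-\frac{\beta\theta}2v(S)\Big),$$
where we used $1+\beta\theta v_i\le\beta$.

Tilt the law of $\zeta$ by the exponential in the definition of $\Gamma$. Under the tilted law, $\zeta_i$ has variance at most $\theta$ and mean at most $\theta|y_i|$ in absolute value. So $\|\zeta\|^2$ has mean at most $\theta b+2\theta^2\le\gamma^2b^2/2$. By Markov's inequality the indicator keeps at least half of the integral, and therefore
$$\mathbb E_S\exp\Big(2\nu\|y_S\|^2-\frac{\beta\theta}2v(S)\Big)\le2\Gamma.$$

Lemma 2 and the inequality $e^t\le1+\beta t$ on $[0,\gamma]$ give $\mathbb E_S\exp(\beta\theta v(S)/2)\le\exp(2\nu\beta^3u/q)$. By Cauchy–Schwarz,
$$\mathbb E_S\exp\big(\nu(\|y_S\|^2-\beta^3u/q)\big)\le\sqrt{2\Gamma}\le1+\Gamma.$$
Taking the positive part of the exponent adds at most $1$. ◀

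#### Proof of Theorem 5

**Parameters.** Set
$$\alpha=\frac\eta{40},\quad h=\lceil1/\alpha\rceil,\quad\gamma=\frac\alpha{100h},\quad L=\frac{\varepsilon^2m}{4+\eta},\quad\lambda=\frac{\varepsilon m}2,\quad\varepsilon_0=(1-3\gamma)\varepsilon,$$
$$b=\lfloor\gamma s\rfloor,\qquad w=\lfloor\gamma b\rfloor,\qquad q=\lfloor(1-\gamma)m/b\rfloor.$$
Throughout, $C$ is sufficiently large in terms of $\eta$. By (2), we have $L\ge\ln(C/\delta)$ and $s\ge C\varepsilon m\ge C/\varepsilon$. Consequently
$$(1-2\gamma)m\le qb\le(1-\gamma)m,\qquad qw\le\gamma m,\qquad b\simeq_\eta w\simeq_\eta s,\qquad qw\simeq_\eta m.$$

We may assume that $X$ consists of unit vectors. Fix a finitely supported probability measure $\mu$ on unit vectors. We first find one matrix that preserves $X$ and fails on $\mu$-measure at most $e^{-L}$.

**Initial system.** Apply Lemma 6 with $K=\lceil mse^{2L}\rceil$. The resulting system has size at most $qwe^{3L}$. Its form $Q$ satisfies $|Q-1|\le\gamma\varepsilon$ on $X$. By Markov's inequality, the same bound holds outside $\mu$-measure $O(w/(K\gamma^2\varepsilon^2))\le e^{-2L}$. Discard these exceptional vectors.

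Call the vectors of $X$ *protected*, and give each the weight $1/(mse^L)$. Call the remaining vectors in the support of $\mu$ *optional*, with weights given by $\mu$. A vector of both kinds is listed twice. The total weight is at most $2$. Rescale each vector so that $Q(x)=1$.

**Steps and passes.** We maintain a matrix $\Pi_0\in\mathbb R^{qb\times d}$, initially zero, and a pending $w$-system, initially the one above.

A *step* takes $q$ pending matrices $A_1,\dots,A_q$, some possibly empty, and a partition of $[qb]$ into $b$-sets $S_1,\dots,S_q$. It chooses contractions $O_g$, adds $O_gA_g$ to the rows $S_g$ of $\Pi_0$, and replaces $A_g$ by $\widehat O_gA_g$.

A *pass* starts from a pending system of size $D>qw$. It repeatedly stacks two members with at most $w/2$ rows each, until at most one such member remains. It then processes each member once, using at most $4D/(qw)$ steps. We perform passes until the size is at most $qw$ or $h$ passes have been made.

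For each vector $x$ we track $y=\Pi_0x$ and a vector $v$, initially zero. Put $u=\sum_iv_i$ and $Z=\|y\|^2-u$. In a step, let $\xi_g=O_gA_gx$, and add $\|\xi_g\|^2/b$ to $v_i$ for each $i\in S_g$. Then $u$ grows by $\sum_g\|\xi_g\|^2$, and (3) gives
$$u+\sum_{A\text{ pending}}\|Ax\|^2=1,\qquad0\le v_i\le1/b.\tag{6}$$
Because the blocks are disjoint, $Z$ changes by
$$\ell_x(O)=2\sum_g\langle y_{S_g},O_gA_gx\rangle,$$
where $y$ has its value before the step.

**The potential.** Call $x$ *calm* in a step if, before the step,
$$\sum_g\|A_gx\|^2\operatorname{ex}(S_g)\le\frac\gamma q\sum_g\|A_gx\|^2.$$
Let $V$ be the sum of $\frac4b\sum_g\|y_{S_g}\|^2\|\xi_g\|^2$ over the steps so far in which $x$ was calm. Define
$$\Psi=\cosh(\lambda Z)\,e^{-\beta\lambda^2V/2},\qquad\Phi=\sum_x\operatorname{weight}(x)\big(\Psi_x+\Gamma(y_x,v_x)\big).$$

Some optional vectors will be *retired*, after which their tracked quantities stay fixed. All other vectors are *active*. We maintain two invariants, both true initially:
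$$\Phi\le4,\qquad|Z|\le\varepsilon_0\ \text{ for every active vector}.\tag{7}$$
In particular, active vectors have $\|y\|^2\le2$.

We bound $V$ for any choice of contractions. Since $\|\xi_g\|\le\|A_gx\|$, a calm step that raises $u$ to $u'$ adds at most
$$\frac4{qb}\Big(\beta^3u(u'-u)+\gamma\sum_g\|A_gx\|^2\Big).$$
The terms $u(u'-u)$ sum to at most $1/2$. By (6), the terms $\sum_g\|A_gx\|^2$ sum to at most $1$ in each pass. Hence
$$\beta V\le\frac{\beta(2\beta^3+4\gamma h)}{(1-2\gamma)m}\le\frac{2(1+\alpha)}m.$$
A vector with $|Z|\ge\varepsilon_0$ therefore has
$$\Psi\ge\tfrac12\exp\big((1-2\alpha)\varepsilon^2m/4\big)\ge\tfrac12e^{(1+7\alpha)L}.$$
Thus, whenever $\Phi\le4$,
$$\text{the vectors with }|Z|\ge\varepsilon_0\text{ have total weight at most }e^{-(1+6\alpha)L}.\tag{8}$$

**Carrying out a step.** Choose the partition uniformly at random. Fix an active vector. If all its $A_gx$ vanish, it is calm. Otherwise, apply Jensen's inequality with weights proportional to $\|A_gx\|^2$, followed by Lemma 8 and Markov's inequality. The probability that the vector is not calm is then at most $(2+\Gamma)e^{-\nu\gamma/q}$.

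We have $\nu\gamma/q\simeq_\eta s^2/m\ge C^2L$. So we can fix a partition for which the active vectors that are not calm have weight at most
$$8e^{-\nu\gamma/q}\le e^{-6L}.$$
Retire the optional ones among them. For the protected ones impose $\ell_x(O)=0$, which keeps their $\Psi$ constant. For each calm protected vector impose $|Z+\ell_x(O)|\le\varepsilon_0$.

Under these constraints, the new value of $\Phi$ is given by an admissible function of $O$. To see this, take $z_g=A_gx$ in (5).

* For a calm active vector, the two exponentials that make up $\Psi$ are multiplied by (5) with $a_g=\pm2\lambda y_{S_g}$. Here $\|a_g\|\le\sqrt2\,\varepsilon m\le\gamma b$.
* For any active vector, the integrand of $\Gamma$ is multiplied by (5) with $a_g=\zeta_{S_g}$. The indicator ensures $\|a_g\|\le\gamma b$.
* All other terms are constant.

Choose $O$ by Lemma 7, and retire every optional vector that now has $|Z|>\varepsilon_0$. This maintains (7).

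A tight constraint belongs to a protected vector that either was not calm or now has $|Z|=\varepsilon_0$. By (8), the number of tight constraints is at most
$$mse^L\big(e^{-6L}+e^{-(1+6\alpha)L}\big)\le2ms\,e^{-6\alpha L}.$$
The total defect in this step is therefore at most $2ms\,e^{-6\alpha L}/(\gamma b)\le\frac14qw\,e^{-3\alpha L}$.

**The final matrix.** It follows that each pass multiplies the size by at most $e^{-3\alpha L}$. Since $h\alpha\ge1$, the process ends with size at most $qw\le m-qb$, after at most $4he^{3L}$ steps. Form $\Pi$ by stacking the pending matrices below $\Pi_0$ and padding to $m$ rows.

A column gains at most $b$ non-zeros per pass and at most $w$ at the end. As $hb+w\le s$, the matrix $\Pi$ is $s$-sparse. Each of these contributions to a column has norm at most $1$, because $Q(e_i)=1$. So all columns have norm at most $h+1$.

By (6), every active vector has $\|\Pi x\|^2=1+Z$. After undoing the rescaling, its relative error is at most $\varepsilon_0+\gamma\varepsilon+\gamma\varepsilon\varepsilon_0\le\varepsilon$. In particular, $\Pi$ preserves $X$. By (8), the discarded and retired vectors have $\mu$-measure at most
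$$e^{-2L}+4he^{3L}e^{-6L}+e^{-(1+6\alpha)L}\le e^{-L}.$$

**From one matrix to a distribution.** Let $\mathcal K$ be the compact set of $s$-sparse $m\times d$ matrices that preserve $X$ and have column norms at most $h+1$. Let $Y$ be a finite set of unit vectors. We have shown that for every probability measure on $Y$, some member of $\mathcal K$ fails on measure at most $e^{-L}$. By the minimax theorem, some distribution on $\mathcal K$ fails on each $x\in Y$ with probability at most $e^{-L}$.

Failure on $x$ is an open event, so the distributions meeting this bound for $x$ form a weakly closed set. The probability measures on $\mathcal K$ are weakly compact. Hence one distribution meets the bound for all unit $x$. Since $e^{-L}<\delta$, it satisfies (1). ◀

▶ **Corollary 9.** *For every $0<\varepsilon<1$, any $N$ vectors are preserved by a matrix with $O(\varepsilon^{-2}\log(2+\varepsilon^3N))$ rows and $O(\varepsilon^{-1}\log(2+\varepsilon^3N))$ non-zeros per column.*

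**Proof.** Apply Theorem 5 with $\eta=1/2$, accuracy $\varepsilon/C$, and $\delta=1/(2+\varepsilon^3N)$. Take the least permitted $m$, and $s=\lceil\varepsilon m\rceil$. Then $ms\ge\varepsilon^{-3}$, so $ms/\delta\ge N$. ◀

### 4.2 A lower bound for norms: counting parameters

▶ **Theorem 10.** *For every $0<\eta<1$ there is $C$ such that the following holds. Suppose $0<\varepsilon\le1/C$, $1\le s\le m$, and*
$$N\ge C\,ms\ln(em/s)\exp\Big(\frac{\varepsilon^2m}{4-\eta}\Big).$$
*Then there are $N$ unit vectors that no $s$-sparse matrix with $m$ rows preserves simultaneously.*

**Proof.** Let $\kappa=\eta/100$ and $d=Bm$, where the integer $B$ is large in terms of $\eta$. Fix $\Pi\in\mathbb R^{m\times d}$, and let $x$ be uniform on the unit sphere. Let $P$ project onto an $m$-dimensional space containing the rows of $\Pi$. Then $T=\|Px\|^2$ has law $\operatorname{Beta}(m/2,(d-m)/2)$ and is independent of $Px/\|Px\|$. Given the latter, $\Pi$ can preserve $x$ only if $\ln T$ lies in a fixed interval $I$ of length
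$$\ell=\ln\frac{1+\varepsilon}{1-\varepsilon}\le2(1+\kappa)\varepsilon.$$

The density of $\ln T$ is $f(t)\propto e^{at}(1-e^t)^c$ on $t<0$, where $a=m/2$ and $c=(d-m)/2-1$. Its mode $t_0$ satisfies $e^{t_0}=a/(a+c)$. For large $B$ and small $\varepsilon$,
$$-(\ln f)''(t)=\frac{ce^t}{(1-e^t)^2}\le(1+\kappa)\frac m2\qquad\text{whenever }|t-t_0|\le\ell.$$

The interval $I$ has mass at most $\ell f(t_0)$. It misses one of the two open intervals $t_0\pm(\ell/2,\ \ell/2+\kappa\ell)$. By Taylor's theorem, each of these has mass at least $\kappa\ell f(t_0)e^{-(1+8\kappa)\varepsilon^2m/4}$. Comparing the masses inside and outside $I$ shows that $\Pi$ fails with probability at least
$$p=\frac\kappa2\,e^{-(1+8\kappa)\varepsilon^2m/4}.$$

There are at most $(em/s)^{ds}$ ways to choose $s$ positions in each column. For each choice, the failure sets of the matrices supported there form a family as in Lemma 3, with $ds$ parameters. Taking a union bound over the choices, we find that
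$$O\big(p^{-1}ds\,(\ln(2/p)+\ln(em/s))\big)$$
random vectors meet the failure set of every $s$-sparse matrix with positive probability. Since $(1+9\kappa)/4\le1/(4-\eta)$, this number is at most $N$ for large $C$. ◀

▶ **Remark.** In this proof, a matrix chosen independently of $N$ random vectors preserves them all with probability at most $e^{-pN}$. So the additional factor $ms$ is available only to matrices that depend on the data.

### 4.3 A lower bound for distances: via Brascamp–Lieb

The differences of $n$ points are not independent, so they need a separate argument.

▶ **Theorem 11.** *There is an absolute constant $C$ such that the following holds. Suppose $0<\varepsilon\le1/C$, $m\ge\varepsilon^{-2}$, $1\le s\le m$, and*
$$n\ge7m+s\ln(em/s)\,e^{C\varepsilon^2m}.$$
*Then there is a set of at most $n$ points for which no $s$-sparse matrix with $m$ rows preserves all differences.*

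**Proof.** Put $d=2m$ and $t=2\varepsilon\sqrt d\ge1$. Let $p=\mathbb P(|\mathcal N(0,1)|>4t)=e^{-O(\varepsilon^2m)}$. For a large absolute constant $C_1$, let
$$k=d+\lceil s\ln(em/s)e^{C_1\varepsilon^2m}\rceil.$$
Let $G$ be a $d\times k$ standard Gaussian matrix. The points are the $\pm e_i$ and the normalized columns of $G$.

By Gaussian concentration [10], $\|G\|\le4\sqrt k$ and all columns have norm at most $2\sqrt d$, except with probability $e^{-2k}+ke^{-d/2}$. This is below $1/2$ when $C$ is large compared with $C_1$.

Suppose these norm bounds hold and $\Pi$ preserves all differences. Put $M_\Pi=\Pi^T\Pi-I$. By polarization, the entries of $M_\Pi$ are at most $\varepsilon$ in absolute value, and those of $M_\Pi G$ are at most $t$. In particular, the Schatten $4$-norm of $\Pi$ satisfies
$$\|\Pi\|_{S_4}^2=\|\Pi^T\Pi\|_F\le\sqrt d+\varepsilon d\le R^2,\qquad\text{where }R^2=2t\sqrt d.$$

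Now fix any $m\times d$ matrix $\Pi'$. Let $P$ project onto its kernel, and put $c_i=\|Pe_i\|^2\le1$. Since $\sum_ic_i\ge d/2$, the $c_i$ that are at least $1/4$ sum to at least $d/4$. For a column $g$ of $G$, we have $M_{\Pi'}g=-Pg+M_{\Pi'}(I-P)g$, and the two terms are independent.

Condition on the second term, and apply Theorem 4 in the kernel with $u_i=Pe_i/\sqrt{c_i}$ for $c_i>0$. Let $f_i=e^{-1}$ when $|(M_{\Pi'}g)_i|>2t$, and $f_i=1$ otherwise. Shifting a centered Gaussian can only increase its probability of leaving a symmetric interval. Hence $\mathbb Ef_i\le1-p/2$ whenever $c_i\ge1/4$.

Let $Y$ count the entries of $M_{\Pi'}G$ that exceed $2t$ in absolute value. The preceding estimate gives $\mathbb Ee^{-Y}\le e^{-kdp/8}$, so
$$\mathbb P(Y\le kdp/16)\le e^{-kdp/16}.$$

Let $\rho=\sqrt p/(64t)$. By the volume bound, the $s$-sparse matrices of Schatten $4$-norm at most $R$ have a $\rho R$-net in that norm of size at most $(em/s)^{ds}(3/\rho)^{ds}$. For large $C_1$, every net point has $Y>kdp/16$ with probability above $1/2$. Fix a $G$ with this property that also satisfies the norm bounds.

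If an $s$-sparse $\Pi$ preserved all differences, its nearest net point $\Pi'$ would satisfy $\|M_\Pi-M_{\Pi'}\|_F\le2\rho R^2=\sqrt{dp}/16$, by Hölder's inequality for Schatten norms. For this net point,
$$Y\le t^{-2}\|(M_\Pi-M_{\Pi'})G\|_F^2\le kdp/16,$$
which is a contradiction. ◀

▶ **Remark.** Let $C\varepsilon m\le s\le m$ and $\varepsilon^{-2}\le m\le n/C$, for a large absolute constant $C$. If every $n$-point set can be embedded, Theorem 11 forces $m\gtrsim\varepsilon^{-2}\log(n/s)$. Conversely, $\binom n2\le ms(n/s)^2$, so Theorem 5 with $\delta=(s/n)^2$ shows that this order suffices.

In this range, for any fixed $K$, Jain's dimension $O(\varepsilon^{-2}\log(2+\varepsilon^2n))$ is therefore attainable with a fraction $O(\varepsilon+(2+\varepsilon^2n)^{-K})$ of non-zeros in each column. At $s=O(\varepsilon m)$, distances need $\Omega(\varepsilon^{-2}\log n)$ rows. So for distances at that sparsity, our gain over the union bound lies in the leading constant only.

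## References

1. N. Alon and B. Klartag. Optimal compression of approximate inner products and dimension reduction. *FOCS*, 2017.
2. K. Ball. Volumes of sections of cubes and related problems. In *Geometric Aspects of Functional Analysis*, Lecture Notes in Mathematics 1376, 1989.
3. N. Bansal and S. Garg. Algorithmic discrepancy beyond partial coloring. *STOC*, 2017.
4. A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. *Discrete Comput. Geom.*, 13:189–202, 1995.
5. A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM*, 36(4):929–965, 1989.
6. M. Burr, S. Gao, and F. Knoll. Optimal bounds for Johnson–Lindenstrauss transformations. *J. Mach. Learn. Res.*, 19, 2018.
7. M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *Theor. Comput. Sci.*, 312(1):3–15, 2004.
8. M. B. Cohen. Nearly tight oblivious subspace embeddings by trace inequalities. *SODA*, 2016.
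9. M. B. Cohen, T. S. Jayram, and J. Nelson. Simple analyses of the sparse Johnson–Lindenstrauss transform. *SOSA*, 2018.
10. K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
11. V. de la Peña, M. Klass, and T. L. Lai. Self-normalized processes: exponential inequalities, moment bounds and iterated logarithm laws. *Ann. Probab.*, 32:1902–1933, 2004.
12. P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.
13. D. Heidary. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.
14. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58:13–30, 1963.
15. M. M. Høgsgaard, L. Kamma, K. G. Larsen, J. Nelson, and C. Schwiegelshohn. Sparse dimensionality reduction revisited. arXiv:2302.06165, 2023.
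16. V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.
17. W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.
18. D. M. Kane, R. Meka, and J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. *RANDOM*, 2011.
19. D. M. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. *J. ACM*, 61(1):4, 2014.
20. K. G. Larsen. Constructive discrepancy minimization with hereditary L2 guarantees. arXiv:1711.02860, 2017.
21. K. G. Larsen and J. Nelson. The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction. *ICALP*, 2016.
22. K. G. Larsen and J. Nelson. Optimality of the Johnson–Lindenstrauss lemma. *FOCS*, 2017.
23. A. Levy, H. Ramadas, and T. Rothvoss. Deterministic discrepancy minimization via the multiplicative weight update method. arXiv:1611.08752, 2016.
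24. S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44:1573–1582, 2015.
25. J. Nelson and H. L. Nguyen. Sparsity lower bounds for dimensionality reducing maps. *STOC*, 2013.
26. G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.*, 23:339–358, 1998.
27. M. Skórski. Accurate analysis of sparse random projections. arXiv:2407.14518, 2024.
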